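# The Residual of Large-Step Gradient Descent: Sharp Bounds and a Gap Between Two and Three Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) with a large step size can leave a permanent component orthogonal to the max-margin direction. Tarmoun et al. studied this residual in pair-symmetric logistic regression and in its $K$-class simplex analogue, and showed that the two models behave alike near the max-margin line. We determine how large the residual can be, and find that the models differ by a factor of the inverse margin. For two classes, we construct a Lyapunov function that is valid for every step size $\eta$. Apart from the contribution of the initialization, the orthogonal component never exceeds $\eta/2$ and the residual never exceeds $\eta/\sqrt8$. These bounds do not depend on the dimension, the sample size, or the margin $\gamma$, and both constants are optimal. For every $K\ge3$, the worst-case residual at large step sizes and small margins is instead $\Theta(\eta/\gamma)$, with absolute constants. An explicit dataset of $4K$ points attains this order, and does so from almost every initialization as $\gamma\to0$. The oscillation locks onto a pair of classes, and the remaining classes turn it into a steady drift along a feature that is independent of the label.

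## 1 Introduction

On separable data, GD with the logistic loss converges in direction to the max-margin classifier [2], even beyond the classical stability threshold [3]. The iterates grow only logarithmically, so anything that the unstable phase leaves in other directions affects the classifier for a very long time.

Tarmoun et al. [1] call this effect *transient implicit bias*. In their symmetric data models, an orthogonal direction that no support vector sees receives only a finite amount of contraction, and a residual can survive in it forever. Their theory controls trajectories that stay in a thin tube around the max-margin line. Their experiments show that the residual can increase, decrease, or vary non-monotonically with $\eta$, and they leave its characterization open. This suggests two questions:

*How large a residual can a large step size leave? Does the answer depend on the number of classes?*

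Inside the tube, the binary and multiclass analyses of [1] run in parallel. We show that the correspondence ends there.

> With two symmetric classes, the unstable phase adds at most one gradient step's length to the orthogonal component, however long it lasts. With three or more, it can add order $1/\gamma$ such lengths, and they can stay forever.

Our contributions are as follows.

1. For pair-symmetric logistic regression, we give a Lyapunov function for all step sizes and derive the optimal tube radius and residual bound (Theorem 1).
2. For $K\ge3$, we prove matching upper and lower bounds of order $\eta/\gamma$ on the residual (Theorem 2).
3. We deduce a separation between the alignment times of the two models. We also show that sign-flip augmentation removes the multiclass drift along off-axis features (Section 5).

Section 2 reviews earlier work, Section 3 introduces the models, and Sections 4–5 state the results. The appendices contain the proofs.

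**Notation.** The norm $\|\cdot\|$ is Euclidean or Frobenius. We write $\Delta z_t=z_{t+1}-z_t$, $\mathcal L_t$ for the loss at time $t$, and $\operatorname{avg}$ for a uniform average. For $z\in\mathbb R^K$, let $\operatorname{lse}(z)=\log\sum_d e^{z_d}$, let $\pi(z)=\nabla\operatorname{lse}(z)$ be the softmax, and let $\operatorname{osc}(z)=\max_d z_d-\min_d z_d$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2 Related Work

**Table 1.** Bounds on the component orthogonal to the max-margin direction.

| | Data | Step size | Bound |
|---|---|---|---|
| Wu et al. [3] | Binary, spanning support vectors | Any | Data-dependent |
| Wu et al. [4] | Binary | Any | $\widetilde O((1+\eta)/\gamma)$ |
| Crawshaw and Liu [5] | Binary, two dimensions | Large | $\eta$, in the unstable phase |
| Tarmoun et al. [1] | Symmetric | Admissible window | A perturbative tube |
| **This work** | Symmetric, $K=2$ | Any | $\eta/2$ always and $\eta/\sqrt8$ in the limit, both sharp |
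| **This work** | Symmetric, $K\ge3$ | $\eta\ge C_0\log K$ | $\Theta(\eta/\gamma)$ in the limit |

**Large steps on separable data.** Wu et al. [4] bound the whole iterate by a split-comparator argument. Our multiclass upper bound is a short adaptation of their argument, included to show that our lower bound is tight. Recent work determines transition times to the stable phase [5, 6] and treats the multiclass loss [7]. Those results concern the loss and the duration of the instability, whereas ours concern what remains afterwards. Theorem 1 resembles the perceptron boundedness theorem [8], whose constant depends on the data.

**Oscillation-driven drift.** The principle that oscillations push slow variables underlies self-stabilization [9], central flows [10], and the learning of threshold neurons [11]. Our lower bound uses this principle. The work lies in controlling the drift far from the perturbative regime and showing that it is never undone. The taming effect of symmetry is known for a scalar map closely related to logistic GD: the symmetric map has only fixed points and two-cycles as limits, while asymmetric ones become chaotic [12].

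**Relationship to [1].** We take from [1] both data models, the parallel–orthogonal decomposition, and the idea that a non-spanning direction has a finite contraction budget. We do not assume their admissibility conditions or simultaneous diagonalizability. Our multiclass trajectories leave their tube, so the results do not conflict.

## 3 Setup and Motivation

We run GD with a constant step size $\eta>0$. All examples have norm at most one.

### 3.1 The Two Symmetric Models

**Two classes.** Fix a unit vector $v$, scalars $a_i>0$, and vectors $u_i\perp v$, for $i=1,\dots,N$. The points $\pm a_iv+u_i$ have labels $\pm1$. Write $\theta=\theta^\parallel v+\theta^\perp$ with $\theta^\perp\perp v$. With $\phi(z)=\log(1+e^{-z})$, the loss is

$$
\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N\sum_\pm\phi\big(a_i\theta^\parallel\pm\langle u_i,\theta^\perp\rangle\big).
$$

The max-margin direction is $v$, and the margin is $\gamma=\min_i a_i$.

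**Three or more classes.** Let $r_1,\dots,r_K$ be the unit vertices of a centered regular simplex with span $S$. Given $b_i>0$ and $u_i\in S^\perp$, the point $x_{c,i}=b_ir_c+u_i$ has label $c$. Weight matrices $W$ have $K$ columns that sum to zero, and

$$
\mathcal L(W)=\operatorname{avg}_{c,i}\big[\operatorname{lse}(W^\top x_{c,i})-(W^\top x_{c,i})_c\big].
$$

A *gap* of an example is its correct logit minus an incorrect one. Put $R=[r_1,\dots,r_K]$ and $v=R/\sqrt K$. Under $v$, every gap of $x_{c,i}$ equals $\tilde a_i=\sqrt K\,b_i/(K-1)$. By [1, Appendix D], $v$ is the max-margin direction and $\nabla\mathcal L(\lambda v)$ is parallel to $v$ for every $\lambda$. The margin is $\gamma=\min_i\tilde a_i$. We write $W=\theta^\parallel v+Z$ with $Z\perp v$.

The **residual** is $\liminf_t\|\theta_t^\perp\|$ in the first model and $\liminf_t\|Z_t\|$ in the second.

### 3.2 Warmup Example

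The following heuristic explains why the number of classes matters. Suppose that an oscillation makes the model predict class 1 on half of the examples and class 2 on the other half, regardless of their labels. The gradient along a constant feature is then proportional to

$$
\tfrac12(e_1+e_2)-\tfrac1K\mathbf 1,\qquad\text{whose squared norm is }\frac{K-2}{2K}.
$$

This vanishes only for $K=2$. For $K\ge3$, a feature of size $\gamma$ gains weight of order $\eta\gamma$ per step. An oscillation lasting $\gamma^{-2}$ steps therefore deposits weight of order $\eta/\gamma$.

### 3.3 A Reflection Inequality

Both main proofs compare the current iterate with the *mirror image* of the next one. The simplest form of this comparison needs no restriction on $\eta$.

**Lemma 1 (Reflection).** Let $\mathcal L(\xi,y)$ be convex, differentiable, and even in $y$. Then GD satisfies

$$
\|y_{t+1}\|^2-\eta\mathcal L_{t+1}\le\|y_t\|^2-\eta\mathcal L_t+\|\Delta\xi_t\|^2 .
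$$

*Proof.* We have $\eta\nabla\mathcal L_t=-(\Delta\xi_t,\Delta y_t)$. Evenness and convexity give

$$
\eta\mathcal L_{t+1}=\eta\mathcal L(\xi_{t+1},-y_{t+1})\ge\eta\mathcal L_t-\|\Delta\xi_t\|^2+\langle\Delta y_t,\,y_{t+1}+y_t\rangle .\qquad\square
$$

## 4 Residual Analysis

**Theorem 1 (Two classes).** Consider any pair-symmetric dataset, any $\eta>0$, and any initialization with $\theta_0^\parallel\ge0$.

(i) **Lyapunov function.** The following quantity is nonincreasing along GD:

$$
V(\theta)=\|\theta^\perp\|^2-\eta\mathcal L(\theta)+\frac{\eta}{2N}\sum_{i=1}^N\sum_\pm\phi\Big(a_i\theta^\parallel\pm\frac\eta4\Big).
$$

(ii) **Global tube.** For all $t$, $\ \|\theta_t^\perp\|\le\|\theta_0^\perp\|+\eta/2$.

(iii) **Residual.** The norm $\|\theta_t^\perp\|$ converges, and

$$
\lim_{t\to\infty}\|\theta_t^\perp\|^2\le\|\theta_0^\perp\|^2+\eta\log\cosh\frac\eta8\le\|\theta_0^\perp\|^2+\frac{\eta^2}8 .
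$$

(iv) **Optimality.** Neither the constant $1/2$ in (ii) nor the final constant $1/8$ in (iii) can be lowered, even in $\mathbb R^3$.

A single gradient step has length at most $\eta/2$ here. Part (ii) thus says that orthogonal displacements do not accumulate, whatever the dimension and the duration of the unstable phase. With a third class they do.

**Theorem 2 (Three or more classes).** There are absolute constants $c_0,C_0>0$ such that the following holds for every $K\ge3$.

**I. Upper bound.** For every simplex dataset, every $\eta\ge1$, and every $W_0$,

$$
\sup_t\|Z_t\|\le\|W_0\|+\frac{\eta+\log(4K\eta)}\gamma+1 .
$$

**II. Lower bound.** For each $0<\gamma\le c_0/\sqrt K$ there is a simplex dataset $\mathcal D_{K,\gamma}$ of $4K$ points in $\mathbb R^{K+2}$, with margin $\gamma$ and independent of $\eta$, and a unit vector $g\perp S$, such that

$$
\|Z_t\|\ge\|W_t^\top g\|\ge c_0\,\frac\eta\gamma\qquad\text{for all }t\ge\gamma^{-2}
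$$

in each of the following cases.

(a) **Uniformly in the parameters.** The step size satisfies $\eta\ge C_0\log K$, and $\|W_0-W_*\|\le c_0$. Here $W_*$ depends only on $K$, and $\|W_*\|\le3\log K$.

(b) **From almost every initialization.** The step size satisfies $\eta\ge C_0K$, the point $W_0$ lies outside a Lebesgue-null set that depends only on $(K,\eta)$, and $\gamma$ is below a positive threshold that depends on $(K,\eta,W_0)$.

Parts I and II(a) identify the worst-case residual as $\Theta(\eta/\gamma)$. Part II(b) covers arbitrarily small initializations. The sharpness of $\mathcal D_{K,\gamma}$ at the origin is $\Theta(1/K)$, so II(b) requires only a constant multiple of the stability threshold there.

The effect needs large steps. For $\eta\le4$ the GD map is nonexpansive and preserves the max-margin line, so $\|Z_t\|$ never increases.

## 5 Consequences

**Alignment with the max-margin direction.** Let $\alpha_t$ be the angle between the iterate and $v$.

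**Corollary 1 (Alignment).** In the setting of Theorem 1, for $t\ge1$,

$$
\tan\alpha_t\le\frac{\gamma\,(\|\theta_0^\perp\|+\eta/2)}{\log\big(1+\eta\gamma^2t/(2N)\big)} .
$$

In the setting of Theorem 2(II), if $\|W_0\|\le\eta/\gamma$, then for an absolute $c_1>0$ and all $t\ge\gamma^{-2}$,

$$
\sin\alpha_t\ge\frac{c_1\eta}{\eta+\log(\gamma^2t)} .
$$

To compare the two, fix $\eta$, $N$, the initialization, and a target angle $\alpha\le c_1/2$, and let $\gamma\to0$. Every binary trajectory stays within angle $\alpha$ after order $1/(\alpha\gamma)$ steps. The multiclass trajectory needs at least order $\gamma^{-2}e^{c_1\eta/(2\alpha)}$ steps.

**Removing the drift.** For two classes, exchanging the labels negates the off-axis weights, which makes the loss even in them. For $K\ge3$, no permutation of the labels does this. Evenness can be restored by augmenting the data.

**Proposition 1 (Sign-flip augmentation).** Let $K\ge3$ and $\eta\ge\log K$. If the multiset $\{(b_i,u_i)\}$ is invariant under $u\mapsto-u$, then

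$$
\sup_t\|\Pi_{S^\perp}W_t\|=O\Big(\|W_0\|+\eta\sqrt{b_{\max}/b_{\min}}\Big).
$$

In $\mathcal D_{K,\gamma}$ we have $b_{\max}/b_{\min}=3$. Adding its sign-flipped copy keeps the margin and the max-margin classifier, and reduces the weight on $g$ from order $\eta/\gamma$ to $O(\|W_0\|+\eta)$.

## 6 Conclusion

On symmetric data, the worst-case residual of large-step GD is asymptotically $\eta/\sqrt8$ for two classes and of order $\eta/\gamma$ for more. The binary model is therefore not a reliable guide to the size of the multiclass transient implicit bias. Our results assume exact symmetry, and the multiclass constants are not optimized. We do not determine the smallest step size at which a residual of order $1/\gamma$ appears, or the size of the residual on typical data.

## Appendix Roadmap

- Appendix A: proof of Theorem 1.
- Appendix B: proof of Theorem 2(II).
- Appendix C: proofs of Theorem 2(I), Corollary 1, and Proposition 1.

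We use one summation bound repeatedly. If $x_t$ is nondecreasing with increments at most $D$, and $\psi\ge0$ is nonincreasing, then

$$
\sum_{t\ge n}\psi(x_t)\,\Delta x_t\le D\,\psi(x_n)+\int_{x_n}^\infty\psi . \tag{1}
$$

This holds because each term is at most $D\,(\psi(x_t)-\psi(x_{t+1}))+\int_{x_t}^{x_{t+1}}\psi$.

## A Proof of Theorem 1

### A.1 A Scalar Inequality

Let $q(z)=1/(1+e^z)$. The excess loss of one pair and its derivative in $p$ are

$$
E(s,p)=\frac{\phi(s+p)+\phi(s-p)}2-\phi(s)=\frac12\log\frac{\cosh s+\cosh p}{\cosh s+1},
$$

$$
E_p(s,p)=\frac{\sinh p}{2(\cosh s+\cosh p)}=\frac{q(s-p)-q(s+p)}2 .
$$

For $0\le s\le s'$, these formulas give three properties.

- **(E1)** $E(s,\cdot)$ is even and convex, and $0\le E(s,p)\le\log\cosh(p/2)\le|p|/2$.
- **(E2)** $E(s,p)-E(s',p)$ is nonnegative and nondecreasing in $|p|$.
- **(E3)** $E_p(s,p)\le E_p(s',\,p+s'-s)$.

Property (E2) follows from the first expression for $E_p$, and (E3) from the second.

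**Lemma 2.** Let $0\le s\le s'$ and $\rho\ge0$. Suppose that either (a) $|p'|\le\rho$, or (b) $s'-s+|p'-p|\le2\rho$. Then

$$
E(s,p)+E_p(s,p)(-p'-p)\le E(s',p')+E(s,\rho)-E(s',\rho).
$$

*Proof.* Negating both $p$ and $p'$ changes nothing, so assume $p\ge0$. Put $z=-p'$. The left side is $\Lambda(z)$, where $\Lambda$ is the tangent line to $E(s,\cdot)$ at $p$. This line is nondecreasing and lies below $E(s,\cdot)$.

If $|z|\le\rho$, use $\Lambda(z)\le E(s,z)$ and (E2).

If $z<-\rho$, then $\Lambda(z)\le\Lambda(0)\le0$, while the right side is nonnegative.

If $z>\rho$, then (b) holds, and it gives $p+s'-s\le2\rho-z<\rho$. By (E3) and convexity, $E_p(s,p)\le E_p(s',\rho)$. Hence

$$
\Lambda(z)\le E(s,\rho)+E_p(s',\rho)(z-\rho)\le E(s,\rho)+E(s',z)-E(s',\rho).\qquad\square
$$

### A.2 The Trajectory

Write $x_t=\theta_t^\parallel$, $y_t=\theta_t^\perp$, $s_{i,t}=a_ix_t$, and $p_{i,t}=\langle u_i,y_t\rangle$.

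*Step 1: Parallel drift.* The sequence $x_t$ increases, so $s_{i,t}\ge0$. For $s\ge0$,

$$
q(s+p)+q(s-p)=\frac{e^{-s}+\cosh p}{\cosh s+\cosh p}\in[\,2q(s),\,1\,].
$$

The upper bound gives $\|\Delta\theta_t\|\le\eta/2$. The lower bound, applied to a pair with $a_i=\gamma$, gives

$$
\Delta x_t\ge\frac{\eta\gamma}{2N}e^{-\gamma x_t},\qquad\text{and hence}\qquad e^{\gamma x_t}\ge1+\frac{\eta\gamma^2t}{2N}. \tag{2}
$$

*Step 2: A family of potentials.* For $\rho\ge0$, define

$$
V_\rho(\theta_t)=\|y_t\|^2-\eta\operatorname{avg}_i\big[E(s_{i,t},p_{i,t})-E(s_{i,t},\rho)\big].
$$

The GD update gives the identity

$$
\|y_{t+1}\|^2-\|y_t\|^2=\eta\operatorname{avg}_iE_p(s_{i,t},p_{i,t})\,(-p_{i,t+1}-p_{i,t}).
$$

Thus $V_\rho(\theta_{t+1})\le V_\rho(\theta_t)$ whenever Lemma 2 applies to every pair. By Cauchy–Schwarz,

$$
\Delta s_{i,t}+|\Delta p_{i,t}|\le\|\Delta\theta_t\|\le\eta/2 .
$$

So condition (b) always holds for $\rho=\eta/4$. Since $V=V_{\eta/4}$, this proves (i).

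*Step 3: The tube.* Fix $n$ and let $Y=\max_{t\le n}\|y_t\|$. Up to time $n$, condition (a) holds with $\rho=Y$, and $V_Y(\theta_t)\ge\|y_t\|^2$. By (E1),

$$
Y^2\le V_Y(\theta_0)\le\|y_0\|^2+\eta Y/2 .
$$

Hence $Y\le\|y_0\|+\eta/2$, which is (ii).

*Step 4: The residual.* Since $y_t$ is bounded and $x_t\to\infty$, we have $V(\theta_t)-\|y_t\|^2\to0$. By (i), $\|y_t\|^2$ converges to a limit that is at most

$$
V(\theta_0)\le\|y_0\|^2+\eta\log\cosh(\eta/8).
$$

This proves (iii).

*Step 5: Optimality.* In $\mathbb R^3$, take $v=e_1$. Use $N-1$ pairs with $(a_i,u_i)=(a,ue_2)$ and one pair with $(a_i,u_i)=(\gamma,e_3/2)$. Here $a,u>0$, $a^2+u^2=1$, and $0<\gamma<\min(a,1/2)$. Start at $\theta_0=me_2$ with $m>0$. Put $\nu=1-1/N$ and $z_t=\langle\theta_t,e_2\rangle$. Then

$$
x_1\ge\frac{\eta\nu a}2,\qquad z_1=m-\frac{\eta\nu u}2\tanh\frac{um}2 .
$$

Let $\eta\to\infty$, and then let $m,N\to\infty$ and $u\to1$. The ratio $|z_1|/\eta$ tends to $1/2$, so (ii) is optimal.

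Now suppose that $\delta:=a(a-\gamma)-u^2>0$. By (2),

$$
|\Delta z_t|\le\frac\eta2e^{u|z_t|-ax_t}\le\frac N\gamma e^{u|z_t|-(a-\gamma)x_t}\,\Delta x_t .
$$

For large $\eta$ we have $|z_1|\le\eta\nu u/2$. As long as $|z_t-z_1|\le1$, inequality (1) bounds the total movement of $z_t$ after time 1 by

$$
\frac N\gamma\Big(\frac\eta2+\frac1{a-\gamma}\Big)e^{1-\eta\nu\delta/2}.
$$

This is less than 1 for large $\eta$, so by induction $|z_t-z_1|\le1$ for all $t\ge1$. Therefore

$$
\liminf_{\eta\to\infty}\ \frac1\eta\lim_t\|y_t\|\ge\frac{\nu u}2\tanh\frac{um}2 .
$$

Every $u<1/\sqrt2$ gives $\delta>0$ when $\gamma$ is small. The right side can thus be made arbitrarily close to $1/\sqrt8$. $\square$

## B Proof of Theorem 2(II)

### B.1 Construction

Let $\varepsilon>0$ be a sufficiently small absolute constant. The implied constants in this appendix do not depend on $\varepsilon$. Assume

$$
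\eta\ge\varepsilon^{-2}\log K,\qquad\gamma\sqrt K\le\varepsilon^3 .
$$

In particular, $1\le\log K\le\varepsilon^2\eta$.

Let $e_1,\dots,e_K,f,g$ be an orthonormal basis of $\mathbb R^{K+2}$. Put $\beta=\gamma\sqrt{K-1}$ and $\sigma=\varepsilon\beta/\sqrt K$. Class $c$ of $\mathcal D_{K,\gamma}$ consists of

$$
\text{two support points }\ \beta e_c\pm\tfrac12f,\qquad\text{two probe points }\ 3\beta e_c\pm\tfrac\varepsilon2f+\sigma g .
$$

With $r_c=\sqrt{K/(K-1)}\,(e_c-\mathbf 1/K)$, we have $e_c=\sqrt{(K-1)/K}\,r_c+\mathbf 1/K$. So this is a simplex dataset with $\tilde a_i\in\{\gamma,3\gamma\}$, and its off-axis vectors lie in $\operatorname{span}\{\mathbf 1,f,g\}$. No support point sees $g$.

We use the coordinates

$$
\ell_c=\beta W^\top e_c,\qquad h=\tfrac12W^\top f,\qquad w=\sigma W^\top g,
$$

which lie in $\mathbf 1^\perp\subset\mathbb R^K$. The predicted distributions on the support and probe points are

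$$
p_c^\pm=\pi(\ell_c\pm h),\qquad\tilde p_c^\pm=\pi(3\ell_c\pm\varepsilon h+w).
$$

Let $\mu=\eta\beta^2/(4K)$, so that $\eta\gamma^2/6\le\mu\le\varepsilon^6\eta$. GD becomes

$$
\begin{aligned}
\Delta\ell_c&=\mu\sum_\pm\big[(e_c-p_c^\pm)+3(e_c-\tilde p_c^\pm)\big],\\
\Delta h&=-\frac\eta{16}\operatorname{avg}_c\big[(p_c^+-p_c^-)+\varepsilon(\tilde p_c^+-\tilde p_c^-)\big],\\
\Delta w&=\varepsilon^2\mu\operatorname{avg}_c\sum_\pm(e_c-\tilde p_c^\pm).
\end{aligned} \tag{3}
$$

Finally, let $A=\eta/32$ and $\Phi=\{A(e_j-e_k):j\ne k\}$. Expanding the square shows that

$$
\operatorname{dist}(h,\Phi)^2=\|h\|^2-2A\operatorname{osc}(h)+2A^2 . \tag{4}
$$

### B.2 A Locked Oscillation Leaves a Permanent Residual

**Proposition 2.** Suppose that at some time $t_0\le\gamma^{-2}/2$,

$$
\operatorname{dist}(h_{t_0},\Phi)\le\sqrt\varepsilon\,\eta,\qquad\max_c\|\ell_{c,t_0}\|_\infty\le\varepsilon^4\eta,\qquad\|w_{t_0}\|_\infty\le\varepsilon^4\eta .
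$$

Then $\|W_t^\top g\|\ge10^{-5}\varepsilon^2\eta/\gamma$ for all $t\ge\gamma^{-2}$.

*Proof.* Shift time so that $t_0=0$. Relabel the classes so that the point of $\Phi$ nearest to $h_0$ is $A(e_1-e_2)$. Define the error masses and the progress of class $c$ by

$$
q_c=\sum_\pm\big(1-(p_c^\pm)_c\big),\qquad\tilde q_c=\sum_\pm\big(1-(\tilde p_c^\pm)_c\big),\qquad m_{c,t}=(\ell_{c,t}-\ell_{c,0})_c .
$$

By (3), $\Delta m_c=\mu(q_c+3\tilde q_c)\in[0,8\mu]$. The other entries of $\Delta\ell_c$ are nonpositive and sum to $-\Delta m_c$. Hence

$$
-m_{c,t}\le(\ell_{c,t}-\ell_{c,0})_d\le0\qquad(d\ne c), \tag{5}
$$

$$
\|\Delta\ell_c\|^2\le2(\Delta m_c)^2,\qquad\|\Delta w\|\le\sqrt2\,\varepsilon^2\mu\operatorname{avg}_c\tilde q_c\le\varepsilon^2\operatorname{avg}_c\Delta m_c . \tag{6}
$$

Let $t_*$ be the first time at which $\|w_t\|_\infty>\varepsilon^2\eta$. Steps 2–4 concern times $t<t_*$, and Step 4 shows that $t_*=\infty$.

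*Step 1: Energy inequality.* The loss is even in the row $W^\top f=2h$. By (6), the squared length of a step in the remaining rows is

$$
\beta^{-2}\sum_c\|\Delta\ell_c\|^2+\sigma^{-2}\|\Delta w\|^2\le\frac\eta\mu\operatorname{avg}_c(\Delta m_c)^2 .
$$

Lemma 1 therefore gives

$$
4\|h_t\|^2-\eta\mathcal L_t\le4\|h_0\|^2-\eta\mathcal L_0+\frac\eta\mu\operatorname{avg}_c\sum_{s<t}(\Delta m_{c,s})^2 . \tag{7}
$$

*Step 2: The oscillation stays bounded.* Fix $n<t_*$ and let $Y=\max_{t\le n}\|h_t\|$. By (5), for $t\le n$ every gap in class $c$ is at least $m_{c,t}-2Y-3\varepsilon^2\eta$. Thus

$$
\mathcal L_t\le2Y+\eta,\qquad\Delta m_{c,t}\le8\mu\min\{1,\,e^{2Y+\eta-m_{c,t}}\}.
$$

By (1),

$$
\sum_{s<n}(\Delta m_{c,s})^2\le8\mu(8\mu+2Y+\eta+1)\le8\mu(2Y+3\eta).
$$

Since $\|h_0\|\le\eta$, inequality (7) yields $4Y^2\le18\eta Y+29\eta^2$. Therefore $\|h_t\|\le6\eta$ for all $t<t_*$.

*Step 3: The oscillation locks onto classes 1 and 2.* Put $T=\lceil26\varepsilon\eta/\mu\rceil$, so that $T\le\gamma^{-2}/2$. For $t\le T$ we have $m_{c,t}\le8\mu T=O(\varepsilon\eta)$. All entries of $\ell_c$ and all probe logits are then $O(\varepsilon\eta)$. Since $0\le\operatorname{lse}(z)-\max_dz_d\le\log K$,

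$$
\mathcal L_t=\tfrac14\operatorname{osc}(h_t)+O(\varepsilon\eta).
$$

The last term of (7) is at most $8\eta\operatorname{avg}_cm_{c,t}=O(\varepsilon\eta^2)$. Combining (4) and (7) gives

$$
\operatorname{dist}(h_t,\Phi)^2\le\operatorname{dist}(h_0,\Phi)^2+O(\varepsilon\eta^2)=O(\varepsilon\eta^2).
$$

Let $A(e_j-e_k)$ be the point of $\Phi$ nearest to $h_t$. Then entry $j$ of $\ell_c+h_t$, and entry $k$ of $\ell_c-h_t$, exceed all other entries by at least $A/2$. Since $Ke^{-A/2}\le\varepsilon$, we get $p_c^+=e_j+O(\varepsilon)$ and $p_c^-=e_k+O(\varepsilon)$ in Euclidean norm. By (3),

$$
h_{t+1}=h_t-2A(e_j-e_k)+O(\varepsilon\eta).
$$

Distinct points of $\Phi$ are at least $\sqrt2A$ apart, so the point nearest to $h_{t+1}$ is $-A(e_j-e_k)$. Also, at least one of $j,k$ differs from $c$, so $q_c\ge1/2$. For $t\le T$ we conclude that

$$
\|h_t-(-1)^tA(e_1-e_2)\|=O(\sqrt\varepsilon\,\eta),\qquad\mu/2\le\Delta m_{c,t}\le8\mu . \tag{8}
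$$

*Step 4: The probe points switch off permanently.* Let $t\ge T$. By (8), $m_{c,t}\ge13\varepsilon\eta$. By Step 2, every probe gap in class $c$ is at least $3m_c-12\varepsilon\eta-3\varepsilon^2\eta$. By (5), one of the two support points of class $c$ has a gap of at most $2m_c+2\varepsilon^4\eta$. Therefore

$$
\tilde q_c\le2Ke^{-3m_c+12\varepsilon\eta+3\varepsilon^2\eta},\qquad q_c\ge\tfrac12e^{-2m_c-2\varepsilon^4\eta}.
$$

It follows that

$$
\mu\tilde q_c\le e^{13\varepsilon\eta-m_c}\,\mu q_c\le e^{13\varepsilon\eta-m_c}\,\Delta m_c .
$$

By (1), $\sum_{T\le t<t_*}\mu\tilde q_{c,t}\le8\mu+1=O(\varepsilon^2\eta)$. Before time $T$, the corresponding sum is at most $2\mu T=O(\varepsilon\eta)$.

By (6), the total movement of $w$ up to time $t_*$ is $O(\varepsilon^3\eta)$. This is too small to reach $\varepsilon^2\eta$, so $t_*=\infty$. Moreover,

$$
\sum_{t\ge T}\|\Delta w_t\|=O(\varepsilon^4\eta). \tag{9}
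$$

*Step 5: The drift has a definite sign.* Let $\omega=-\langle w,e_1+e_2\rangle$. By (3),

$$
\Delta\omega=\frac{\varepsilon^2\mu}K\sum_\pm\Big[\sum_{c\ge3}\sum_{d\le2}(\tilde p_c^\pm)_d-\sum_{c\le2}\sum_{d\ge3}(\tilde p_c^\pm)_d\Big]. \tag{10}
$$

For $t<T$, estimate (8) shows that the two probe logit vectors of class $c$ are

$$
3(\ell_{c,t}-\ell_{c,0})\pm\varepsilon A(e_1-e_2),
$$

up to entrywise errors $O(\varepsilon^{3/2}\eta)$. The logit bounds below follow from (5) and hold up to this error.

First take $c\ge3$ and $0\le t\le\varepsilon A/(96\mu)$. These times precede $T$ and satisfy $3m_{c,t}\le\varepsilon A/4$. One of the first two logits is at least $3\varepsilon A/4$, and every logit with $d\ge3$ is at most $\varepsilon A/4$. Hence $\sum_{d\le2}(\tilde p_c^\pm)_d\ge1/2$ for both signs. Summed over $t<T$, the positive terms of (10) contribute at least

$$
\frac{K-2}K\cdot\frac{\varepsilon^3A}{96}\ge\frac{\varepsilon^3\eta}{9216}.
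$$

Next take $c=1$; the case $c=2$ is symmetric. Every logit with $d\ge3$ is at most 0. For one sign, the first logit is $3m_1+\varepsilon A$. For the other sign, the first two logits are at least $3m_1-\varepsilon A$ and $\varepsilon A-3m_1$, respectively. In both cases the larger of the first two logits is at least $|3m_1-\varepsilon A|$. So for some $D=O(\varepsilon^{3/2}\eta)$, which also absorbs $\log K$,

$$
\sum_{d\ge3}(\tilde p_1^\pm)_d\le\min\{1,\,e^{D-|3m_{1,t}-\varepsilon A|}\}.
$$

By (8), the numbers $3m_{1,t}$ for $t<T$ are at least $\mu$ apart. The sum of the right side over $t<T$ is therefore at most $2+(2D+2)/\mu$. The negative terms of (10) thus contribute $O(\varepsilon^2(\mu+D+1))=O(\varepsilon^{7/2}\eta)$.

Combining these estimates with (9) and $|\omega_0|\le2\varepsilon^4\eta$, we obtain for all $t\ge T$

$$
\omega_t\ge\frac{\varepsilon^3\eta}{9216}-O(\varepsilon^{7/2}\eta)\ge10^{-4}\varepsilon^3\eta .
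$$

Finally, $\|W_t^\top g\|=\|w_t\|/\sigma\ge\omega_t/(\sqrt2\,\varepsilon\gamma)$, and $t_0+T\le\gamma^{-2}$. $\square$

### B.3 Entering the Locked Oscillation

**Case (a).** Choose $s\in(0,\log K]$ such that

$$
\frac{2\sinh s}{2\cosh s+K-2}=\frac12 .
$$

Such an $s$ exists because the ratio is 0 at $s=0$ and at least $1/2$ at $s=\log K$. Let $W_*=2s\,f(e_1-e_2)^\top$, which has norm at most $3\log K$. At $W_*$ we have $p_c^+-p_c^-=(e_1-e_2)/2$.

Suppose $\|W_0-W_*\|\le\varepsilon$. The softmax is 1-Lipschitz and $\|h_0\|=O(\log K)$, so (3) gives

$$
h_1=-A(e_1-e_2)+O(\varepsilon\eta).
$$

The entries of $\ell_{c,1}$ and $w_1$ are at most $\varepsilon^4+8\mu\le\varepsilon^4\eta$ in absolute value. Proposition 2 applies with $t_0=1$.

**Case (b).** We use two known results.

- **Convergence** [13, Theorem 3.2]. Let $G$ be real analytic and let $z_t$ be bounded. Suppose that $G(z_t)-G(z_{t+1})\ge\kappa\|\nabla G(z_t)\|\,\|\Delta z_t\|$ for some $\kappa>0$, and that $G(z_{t+1})=G(z_t)$ implies $z_{t+1}=z_t$. Then $z_t$ converges.
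- **Avoidance** [14, Theorem 2]. Let $\Psi$ be a $C^1$ map whose Jacobian is invertible almost everywhere. The initial points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus greater than 1 form a null set.

Fix $\eta\ge\varepsilon^{-2}K$, and first set $\gamma=0$ in the data. Only $h$ moves, according to $\Delta h=-\frac\eta4\nabla F(h)$ on $\mathbf 1^\perp$, where

$$
F(h)=\tfrac14\sum_\pm\big[\operatorname{lse}(\pm h)+\operatorname{lse}(\pm\varepsilon h)\big].
$$

Put $z_t=(-1)^th_t$ and $G(z)=\|z\|^2-\frac\eta4F(z)$. Since $F$ is even,

$$
z_{t+1}=\Psi(z_t):=\tfrac\eta4\nabla F(z_t)-z_t=z_t-\nabla G(z_t),
$$

$$
G(z_t)-G(z_{t+1})=\tfrac\eta4\big[F(z_{t+1})-F(z_t)-\langle\nabla F(z_t),\Delta z_t\rangle\big]\ge0 .
$$

The function $G$ is coercive, so $z_t$ is bounded. The function $F$ is strongly convex on balls in $\mathbf 1^\perp$, so the decrease is at least $\kappa\|\Delta z_t\|^2$ for some $\kappa>0$. As $\Delta z_t=-\nabla G(z_t)$, the convergence theorem shows that $z_t$ tends to a fixed point $z$ of $\Psi$.

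The Jacobian $D\Psi(0)=\big(\frac{\eta(1+\varepsilon^2)}{8K}-1\big)I$ is invertible. By analyticity, $D\Psi$ is invertible almost everywhere. For almost every $h_0$, the avoidance theorem therefore gives $\frac\eta4\nabla^2F(z)\preceq2I$. Thus both distributions $p=\pi(\pm z)$ satisfy

$$
\operatorname{Diag}(p)-pp^\top\preceq\frac{32}\eta I .
$$

This holds on all of $\mathbb R^K$, because the left side annihilates $\mathbf 1$. The diagonal entries give $p_d(1-p_d)\le32/\eta$. The largest entry of $p$ is at least $1/K$, so it is at least $1-32K/\eta\ge1-32\varepsilon^2$.

Hence $\pi(z)=e_j+O(\varepsilon)$ and $\pi(-z)=e_k+O(\varepsilon)$, where $j\ne k$ index the unique largest and smallest entries of $z$. The fixed-point equation $2z=\frac\eta4\nabla F(z)$ now gives

$$
z=A(e_j-e_k)+O(\varepsilon\eta).
$$

For almost every $W_0$ there is thus a finite $t_0$ with $\operatorname{dist}(h_{t_0},\Phi)<\sqrt\varepsilon\,\eta$ when $\gamma=0$. The iterate $W_{t_0}$ is continuous in $\gamma$, and $\ell_{c,t_0},w_{t_0}\to0$ as $\gamma\to0$. So Proposition 2 applies for all sufficiently small $\gamma>0$.

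Theorem 2(II) follows with $C_0=\varepsilon^{-2}$ and $c_0=10^{-5}\varepsilon^3$. $\square$

## C Upper Bounds and Consequences

### C.1 Proof of Theorem 2(I)

Let $q_{c,i}=1-\pi(W^\top x_{c,i})_c$ and $Q=\operatorname{avg}q_{c,i}$, so that $Q\le\min\{1,\mathcal L\}$. Direct computation gives

$$
\|\nabla\mathcal L\|\le\sqrt2\,Q,\qquad\|\nabla^2\mathcal L\|_{\rm op}\le2Q,\qquad-\langle\nabla\mathcal L,v\rangle=\operatorname{avg}\tilde a_iq_{c,i}\ge\gamma Q .
$$

Also, $\mathcal L(\lambda v)\le Ke^{-\gamma\lambda}$ for $\lambda\ge0$.

*Step 1: Unstable phase.* Following [4], take the comparator $U=(\lambda+\eta/\gamma)v$. Convexity handles the part $\lambda v$. The remaining part absorbs the squared gradient, because $\frac2\gamma\langle\nabla\mathcal L,v\rangle+\|\nabla\mathcal L\|^2\le0$. This gives

$$
\|W_{t+1}-U\|^2\le\|W_t-U\|^2+2\eta\,(Ke^{-\gamma\lambda}-\mathcal L_t). \tag{11}
$$

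Let $\tau$ be the first time at which $\mathcal L_t\le1/(4\eta)$, and let $B=(\eta+\log(4K\eta))/\gamma$. Choosing $\lambda=\log(4K\eta)/\gamma$ yields

$$
\|Z_t\|\le\|W_t-Bv\|\le\|W_0\|+B\qquad(t\le\tau). \tag{12}
$$

*Step 2: Stable phase.* If $\mathcal L_t\le1/(4\eta)$, the next step changes every gap by at most $\sqrt2\|\Delta W_t\|\le1/2$. Along that step the loss is at most $2\mathcal L_t$, so the Hessian has norm at most $1/\eta$. Hence $\mathcal L_{t+1}\le\mathcal L_t-\frac\eta2\|\nabla\mathcal L_t\|^2$. By induction,

$$
\sum_{t\ge\tau}\|\Delta W_t\|^2\le2\eta\mathcal L_\tau\le\tfrac12 . \tag{13}
$$

Since $\nabla\mathcal L(\theta_t^\parallel v)\perp Z_t$, convexity gives $\langle\nabla\mathcal L_t,Z_t\rangle\ge0$. Thus $\|Z_{t+1}\|^2\le\|Z_t\|^2+\|\Delta W_t\|^2$. Together with (12) and (13), this proves the bound. $\square$

### C.2 Proof of Corollary 1

The binary bound follows from Theorem 1(ii) and (2).

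For the multiclass bound, fix $t\ge\gamma^{-2}$ and sum (11) with $\lambda=\log(K\gamma^2t)/\gamma$. This gives $\|W_t-U\|^2\le\|W_0-U\|^2+2\eta/\gamma^2$. Hence

$$
\|W_t\|=O\big((\eta+\log(\gamma^2t))/\gamma\big).
$$

Now use $\sin\alpha_t=\|Z_t\|/\|W_t\|$ and Theorem 2(II). $\square$

### C.3 Proof of Proposition 1

Write $M=\Pi_SW$, $Y=\Pi_{S^\perp}W$, and $\bar\gamma=\max_i\tilde a_i\le1$. By hypothesis, the loss is even in $Y$. Using $RR^\top=\frac K{K-1}\Pi_S$ and $b_i/\sqrt{K-1}\le\tilde a_i$, we obtain

$$
\|\Delta M\|^2\le2\eta^2\operatorname{avg}_c\big(\operatorname{avg}_i\tilde a_iq_{c,i}\big)^2\le2\eta\bar\gamma\,\Delta\theta^\parallel,
$$

$$
\mathcal L(W)\le\log K+\sqrt2\operatorname{avg}\|W^\top x_{c,i}\|\le\log K+\sqrt2\,\big(\|Y\|+\bar\gamma\|M\|\big).
$$

For $t\le\tau$, inequality (12) gives $\|W_t\|\le\|W_0\|+2B$, and $B=O(\eta/\gamma)$. Summing Lemma 1 yields

$$
\|Y_t\|^2\le\|W_0\|^2+\sqrt2\,\eta\|Y_t\|+O\big(\eta\|W_0\|+\eta^2\bar\gamma/\gamma\big).
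$$

Since $\bar\gamma/\gamma=b_{\max}/b_{\min}$, this proves the claim up to time $\tau$. Evenness and convexity give $\langle\nabla\mathcal L_t,Y_t\rangle\ge0$. By (13), $\|Y_t\|^2$ therefore increases by at most $1/2$ after time $\tau$. $\square$
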